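# The Doubly Exponential Cost of Sparse Sampling in Two-Player Zero-Sum Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov game with $H$ stages and $b$ actions, an agent with a simulator can play within $\varepsilon$ of the value using $(bH/\varepsilon)^{O(H)}$ calls, however many states there are. We prove that under general imperfect information the corresponding worst-case cost is doubly exponential. The agent may simulate from any node it has seen, resample what is hidden in any information state it has seen, and carry a bounded amount of trained knowledge. If $b\ge(8H/\delta)^2$ and it makes at most $2^{2^{H-1}}$ calls, there is a game of value at least $1-\delta$ in which an opponent holds its winning probability to at most $\delta$. With two actions and fixed $\delta$, the bound is $2^{2^{\Omega(H/\log H)}}$. A companion upper bound shows that, at fixed accuracy, the optimal number $N$ of calls satisfies $\log\log N=\Theta(H\log\log b)$ for large $H$ and $b\ge 2^H$.

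**Keywords:** two-player zero-sum game, imperfect information, lookahead search, sparse sampling, lower bound

## 1. Introduction

This article asks how much simulation an agent needs in order to play a very large two-player zero-sum game well. With perfect information, the number of states does not matter. The agent samples a few successors of the current state for each action, repeats this down to the horizon, and backs up the values. This method, called *sparse sampling*, has a cost that is singly exponential in the horizon (Kearns, Mansour, & Ng, 2002). It extends to Markov games (Kearns, Mansour, & Singh, 2000).

Dahl (2002) argued that methods of this kind stop at Markov games. When players do not know the state, he saw no way to choose actions from state values, and he developed the lagging anchor algorithm as an alternative. His argument concerns one way of organizing a search. It leaves open whether another way could recover the efficiency of lookahead, perhaps helped by a trained evaluator and a generator of plausible hidden states.

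We prove that this is impossible for agents that reach the game through a simulator, query only what they have seen, and have resources bounded independently of the number of states. Our main result is Proposition 3. As an example, take any such agent that makes at most $2^{512}$ simulator calls and stores at most $2^{512}$ bits from training. There is a game of ten stages, with moves of at most 26 bits and observations of fewer than 1,100 bits, which can be won 99% of the time against every opponent. Against one fixed opponent, the agent wins it at most 1% of the time.

The reason is that every stage of a game can multiply the required depth of reasoning about the opponent's information, while every level of that reasoning can double the required number of samples. We also give an algorithm showing that two exponentials suffice.

Section 2 reviews earlier work, and Section 3 defines the agents and their evaluation. Section 4 presents the lower bound and Section 5 the algorithm. Section 6 compares the bounds, and Section 7 concludes. Proofs are collected in the Appendix.

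## 2. Related work

We first fix the class of games, and then turn to search methods and to the sources of our construction. Throughout, $\log$ has base 2.

### 2.1. Game theory

The players are Blue and Red. A game has $H$ *stages*. In each stage, chance moves according to a finite distribution that may depend on the whole history. Each player then receives a private *signal*, which is a function of the history, and the two players act simultaneously. After the last stage Blue receives a payoff in $[0,1]$, and Red receives one minus that payoff.

A *node* is a history ending with a chance move, and the *root* is the empty history. A player's *information state* $s$ lists his signals and his own earlier actions, so recall is perfect. It determines his set $A(s)$ of legal actions. We write $\mathcal G(H,b)$ for the class of these games with $|A(s)|\le b$ everywhere, where $b\ge2$. The numbers of signals and nodes are unrestricted.

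Let $E(B,R)$ be Blue's expected payoff under strategies $B$ and $R$. Every game has a value, $\mathrm{val}=\max_B\min_R E(B,R)$. It can be computed in time polynomial in the size of the tree (Koller, Megiddo, & von Stengel, 1996).

### 2.2. Search and learning in games

Search has been successful in poker (Moravčík et al., 2017; Brown & Sandholm, 2017), using methods that treat together all states compatible with common knowledge. Zhang and Sandholm (2021) study games where that set is too large. They restrict the search to a finite order of knowledge, and show that the first-order restriction can be unsafe.

Information set Monte Carlo tree search (Cowling, Powley, & Whitehouse, 2012) repeatedly samples hidden states that fit a player's observations. Such sampling can itself be intractable (Solinas et al., 2023). We provide it at unit cost, so the difficulty we find has another source.

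Bounds for learning a complete strategy grow with the number of information states (Bai et al., 2022). They do not decide our question, because a searching agent needs its strategy only along one play. We know of no published lower bound for such an agent that is doubly exponential in the horizon.

### 2.3. Refereed games and higher-order beliefs

The closest source for our construction is Feige and Kilian (1997). They show that a polynomial-time referee with private coins can settle a dispute about an exponentially long computation. We borrow their combination of bisection and secret algebraic checks, which builds on random self-reduction (Beaver & Feigenbaum, 1990). In their games, the lengths of moves and signals are both polynomial in the input length. Our result needs moves that are exponentially shorter than the signals, and hardness that survives resampling of the hidden information.

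Gensbittel, Pęski, and Renault (2022) show that beliefs of arbitrarily high order can affect the value of a one-shot zero-sum game. Their players, like ours, are asked to report their signals. Their reports grow in proportion to the order, whereas our games reach order $k$ with $O(\log k\log\log k)$ reported bits.

## 3. Player representation and evaluation

An *agent* is a randomized procedure for Blue that is the same for all games in $\mathcal G(H,b)$. It is told its information states and legal actions as the actual play unfolds. Its computation and memory are unlimited. It has two simulator commands:

- $\mathrm{Step}(x,a,a')$ applies the actions $a,a'$ at node $x$ and draws the next node. At the last stage it returns the payoff. Applied to the root, it draws a node of the first stage.
- $\mathrm{Deal}(s)$ takes an information state of either player. It draws a node from the conditional distribution given $s$, assuming that both players act uniformly at random.

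A returned node is shown in full, including all chance moves, actions, information states and legal actions on its path. The argument of a call must be the root, a state met in the actual play, or a node or state on the path of an earlier reply.

The root and the states of the actual play have *order* 0. A reply to Step has the order of its argument, and a reply to Deal has order one higher. An argument taken from a reply has the order of that reply. The order of an agent is the largest order of any reply it can receive. This is a sampling counterpart of the order of knowledge in Zhang and Sandholm (2021).

To cover training, we may give the agent $S$ bits of *advice*. Advice is an arbitrary function of the game, for instance the weights of a net trained with unlimited effort.

In a given game, the agent and the simulator together define a mixed strategy $B$. Following Dahl (2002), we evaluate it by

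$$Geq(B)=\min_R E(B,R).$$

Let $N^*(H,b,\varepsilon)$ be the least $N$ such that some agent without advice, making at most $N$ calls per play, achieves $Geq\ge\mathrm{val}-\varepsilon$ throughout $\mathcal G(H,b)$.

## 4. The lower bound

We first construct a game in which Blue must read one symbol on his first card correctly. We then disguise the cards so that the simulator is the only way to read them.

### 4.1. The read-out game

Let $\mathbb F$ be a field with $q\ge4$ elements. Take integers $g\ge2$ and $h\ge1$, and put $k=g^h$. The game has $h+1$ stages. A referee keeps a public interval $[lo,hi]$ of integer *levels*, initially $[0,k]$.

In each stage, a player receives a private *card*, which is a vector of *symbols* from $\mathbb F$. His action is a *report*, which may be any vector of the same length. We mark reported symbols with a hat. The opponent does not see the report.

**Stages $i=1,\dots,h$.** The *probes* of the stage are the levels $\ell=lo+jg^{h-i}$ for $j=1,\dots,g-1$. For each probe, chance draws $p_\ell,p'_\ell,\lambda_\ell$ independently and uniformly from $\mathbb F$, and sets

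$$u_\ell=p'_\ell+\lambda_\ell\,p_\ell. \tag{1}$$

Blue's card holds the symbols $u_\ell$, and Red's holds the pairs $(p_\ell,p'_\ell)$. Neither player sees $\lambda_\ell$. Blue's first card also holds an independent uniform symbol $u_k$.

A probe *agrees* if $\hat u_\ell=\hat p'_\ell+\lambda_\ell\hat p_\ell$. The referee moves $hi$ to the lowest probe that does not agree, leaving it unchanged if all agree. He then sets $lo=hi-g^{h-i}$ and announces which subinterval was chosen.

**Last stage.** Now $hi=lo+1$. If $lo=0$, chance draws a uniform symbol $p_0$, hidden from both players, and we put $\hat p_0=p_0$. Chance draws a hidden $\mu$ uniformly from $\mathbb F\setminus\{0\}$. It then draws $(w_1,w_2)$ uniformly among the solutions of

$$W(\mu)=p_{lo},\qquad\text{where } W(t)=u_{hi}+w_1t+w_2t^2. \tag{2}$$

Blue's card is $(w_1,w_2)$, and Red's card is empty. Blue wins, with payoff 1, if

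$$\hat u_{hi}+\hat w_1\mu+\hat w_2\mu^2=\hat p_{lo}.$$

Otherwise his payoff is 0.

No state has more than $q^{2(g-1)}$ actions. We call a player *truthful* if he always reports his card.

**Proposition 1.** *A truthful Blue wins with probability at least $1-h/q$ against every Red strategy. Against a truthful Red, every Blue strategy has probability at most $2/(q-1)$ of both reporting $\hat u_k\ne u_k$ and winning.*

### 4.2. Disguising the cards

Fix a table $\xi:\{1,\dots,n\}\to\mathbb F^{2(g-1)}$. In the game $\Gamma_\xi$, each card $y$ receives an independent uniform *tag* $\tau\in\{1,\dots,n\}$ and is displayed as

$$(\tau,\;y+\xi(\tau)),$$

with the *mask* $\xi(\tau)$ cut to the length of $y$. A node records the displayed cards, the reports, the $\lambda_\ell$, and, when present, $\mu$ and $p_0$.

For fixed $\xi$ the display determines the card, so Proposition 1 holds in $\Gamma_\xi$. The agent, however, is not given $\xi$. The only symbols that the simulator shows it without a mask are those at level 0.

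**Proposition 2.** *Let an agent make at most $N$ calls and use at most $S$ bits of advice. Put $L=(h+1)(N+1)$ and $n=4q^2L(L+S)$, and draw $\xi$ uniformly. If $N\le2^k$, or if the agent has order less than $k$, then it reports $\hat u_k=u_k$ with probability at most $2/q$.*

Informally, the agent can learn a symbol at level $hi$ only by interpolating $W$. The values it needs are symbols one level lower, and they lie on different cards. The work therefore branches at each of the $k$ levels, although a play lasts only $h+1$ stages.

### 4.3. The main result

**Proposition 3.** *Let $H\ge2$, $0<\delta<1/2$ and $b\ge(8H/\delta)^2$, and put*

$$g=1+\left\lfloor\frac{\log b}{2\log(8H/\delta)}\right\rfloor\ge2,\qquad k=g^{H-1}.$$

*Let an agent for $\mathcal G(H,b)$ make at most $N$ calls and use at most $S$ bits of advice, with $N$ and $S$ finite. Suppose that $N\le2^k$, or that the agent has order less than $k$. Then some game in $\mathcal G(H,b)$ with payoffs in $\{0,1\}$ has*

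$$\mathrm{val}\ge1-\delta\qquad\text{and}\qquad Geq\le\delta.$$

*Its signals have $O(\log(N+S+b))$ bits.*

Large action sets are not essential.

**Corollary 1.** *Let $0<\delta<1/2$, and suppose that $h=\lfloor H/(2\log(8H/\delta))\rfloor-1$ is at least 1. Put $k=2^h$. Let an agent for $\mathcal G(H,2)$ satisfy the conditions of Proposition 3 with this $k$. Then some game in $\mathcal G(H,2)$ has $\mathrm{val}\ge1-\delta$ and $Geq\le\delta$.*

## 5. A sparse sampling algorithm

To measure the sharpness of Proposition 3, we assemble an algorithm from known ideas. We use Dahl's sampling of alternative actions, the regret decomposition of Zinkevich et al. (2007), and exponential weights with a floor (Herbster & Warmuth, 2001). Step sizes grow with depth, as in Liu, Farina, and Ozdaglar (2024). The resulting self-play process is evaluated only where it is needed, in the manner of Parnas and Ron (2007).

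### 5.1. The underlying self-play process

For $0<\varepsilon<1$, put

$$\gamma=\frac{\varepsilon}{12H},\qquad \Lambda=\ln\frac b\gamma,\qquad G=\frac\Lambda\gamma,$$

$$\eta_i=\gamma G^{\,i-H},\qquad T=\lceil G^H/\gamma\rceil,\qquad M=\lceil(b/\gamma)^{H+1}\rceil.$$

For $t=1,\dots,T$, the process assigns a distribution $\pi_t(s)$ to every reachable information state of both players. It starts from uniform distributions.

To update a state $s$ of stage $i$, call $\mathrm{Deal}(s)$ until a node is accepted, at most $M$ times. If the opponent took actions $a_j$ at states $s_j$ on the way to the node, accept it with probability

$$\prod_{j<i}\frac{|A(s_j)|\,\pi_t(s_j,a_j)}{b}. \tag{3}$$

From the accepted node, complete one game for each $a\in A(s)$. The owner of $s$ starts with $a$, and all other actions follow $\pi_t$. Let $e_t(s,a)$ be his payoff. If no node is accepted, put $e_t(s)=0$. Finally, set

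$$\pi_{t+1}(s,a)=\max\left\{\frac{\gamma}{|A(s)|},\;c\,\pi_t(s,a)\exp\big(\eta_i e_t(s,a)\big)\right\}, \tag{4}$$

with $c$ chosen to make the sum 1. Every pair $(t,s)$ uses independent random draws.

### 5.2. Schematic description of the agent

Before play, the agent draws $t$ uniformly from $\{1,\dots,T\}$. At each of its states $s$, it samples an action from `Policy(t, s)`.

```
function Policy(t, s) {
    if t = 1 return ⟨ uniform distribution on A(s) ⟩
    if ⟨ (t, s) was computed earlier in this play ⟩ return ⟨ stored result ⟩
    P ← Policy(t − 1, s)
    e ← ⟨ payoff vector sampled as in Section 5.1,
          with all probabilities taken from Policy(t − 1, ·) ⟩
    ⟨ store and return the update (4) of P by e ⟩
}
```

**Proposition 4.** *In every game of $\mathcal G(H,b)$, this agent has $Geq\ge\mathrm{val}-\varepsilon$. It makes at most $2^{9HG^{H+1}}$ calls, and its order is at most $G^H/\gamma$.*

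## 6. Comparison of the bounds

**Corollary 2.** *Fix $0<\varepsilon<1$, put $\delta=(1-\varepsilon)/3$, and write $N^*=N^*(H,b,\varepsilon)$. The constants below may depend on $\varepsilon$.*

*(a) If $H\ge2$ and $b\ge(8H/\delta)^2$, then $\log\log N^*\ge H-1$ and*

$$\log\log N^*=H\log\log b+O(H\log H+\log\log b).$$

*For large $H$ and $b\ge2^H$, we have $\log\log N^*=\Theta(H\log\log b)$.*

*(b) For fixed $H\ge2$ and large $b$, $\log N^*$ lies between positive multiples of $(\log b)^{H-1}$ and $(\log b)^{H+1}$, with factors depending on $H$.*

*(c) For $b=2$ and large $H$, $\log\log N^*$ lies between positive multiples of $H/\log H$ and $H\log H$.*

For Markov games of any fixed length, the cost is polynomial in $b$. By part (b), this fails under general imperfect information already with three stages.

The hard games are very large, but their observations need not be long compared with $\log N$. Take $g=2$, $N=2^k$ and $S\le2^k$, with $\delta$ fixed. Then signals of $O(k)$ bits force more than $2^k$ calls in a game of only $1+\log k$ stages. Exponential dependence on the length of an observation thus appears after logarithmically many moves.

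## 7. Conclusion

In the simulator model of Section 3, passing from Markov games to general zero-sum games adds an exponential to the worst-case cost of near-minimax play. Resampling hidden states does not remove it, and neither does a trained evaluator whose size is bounded independently of the game. This gives a quantitative form to the boundary that Dahl (2002) drew around lookahead methods.

The result does not cover agents that analyze a compact description of the rules. The hard games also use correlations between private cards that poker lacks. For two actions, a factor of order $\log^2H$ remains between our bounds on $\log\log N^*$.

## Appendix

The proofs follow the order of the statements, with lemmas placed before their use.

**Proof of Proposition 1:** Let Blue be truthful. By (2), he loses only if the final $lo$ is positive and $\hat p_{lo}\ne p_{lo}$. In that case $lo$ was a probe in some stage, where it and all lower probes of the stage agreed. Hence the lowest probe $\ell$ that Red misreported in that stage agreed.

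Red chooses his report independently of the $\lambda$'s of the current stage. Agreement at $\ell$ requires $\lambda_\ell$ to be a root of the nonzero polynomial $(\hat p'_\ell-p'_\ell)+(\hat p_\ell-p_\ell)t$. This has probability at most $1/q$. Summing over the $h$ stages proves the first claim.

Now let Red be truthful, and fix a pure strategy for Blue. A probe agrees exactly when $\hat u_\ell=u_\ell$. Thus the intervals and Blue's first $h$ reports are functions of his first $h$ cards. Moreover, $\hat u_k\ne u_k$ implies $\hat u_{hi}\ne u_{hi}$ throughout.

By (1), the pairs $(u_\ell,p_\ell)$ of a stage are uniform, independent of each other, and independent of the past. Given Blue's first $h$ cards, $p_{lo}$ is therefore uniform. It follows from (2) that $(w_1,w_2)$ is then uniform on $\mathbb F^2$ for every $\mu$. So $\mu$ is independent of everything Blue sees.

If $\hat u_{hi}\ne u_{hi}$, the polynomial $\hat u_{hi}+\hat w_1t+\hat w_2t^2-W(t)$ is nonzero and has at most two roots. Blue wins only if $\mu$ is one of them, which has probability at most $2/(q-1)$. □

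**Lemma 1.** *Let $\xi$ be uniform, and let $Z$ be a function of $\xi$ with at most $2^S$ values. Let $\tau_1,\dots,\tau_L$ be independent uniform tags, independent of $\xi$, with $L\le n$. In the list*

$$(Z,\tau_1,\dots,\tau_L,\xi(\tau_1),\dots,\xi(\tau_L)),$$

*replacing the masks by fresh independent uniform vectors changes the distribution by at most $L^2/(2n)+\sqrt{LS/n}$ in total variation.*

**Proof:** Two tags coincide with probability at most $L^2/(2n)$. Given that they are distinct, they form a uniform $L$-subset $J$ of the table's indices.

Let $\beta$ be the entropy of one entry, in bits. Then $\mathrm{Ent}(\xi\mid Z)\ge n\beta-S$. Shearer's inequality (Chung et al., 1986) says that a uniform $L$-subset of $n$ random variables has, on average, at least the fraction $L/n$ of their joint entropy. Applied conditionally on $Z$, it gives

$$\mathbb E_J\,\mathrm{Ent}(\xi_J\mid Z)\ge L\beta-LS/n.$$

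The mutual information between $\xi_J$ and $Z$ is thus at most $LS/n$ on average. Pinsker's inequality and the concavity of the square root give the result. □

The *frame* of a node consists of its reports, its $\lambda_\ell$ and, at the last stage, $\mu$. The frame determines the intervals and the coefficients of the linear equations (1) and (2).

Each symbol in a returned node is either *copied* from the argument or *new*. Step copies the old cards and creates those of the next stage. Deal copies one player's cards and creates the other's. Whenever $p_0$ occurs, it is new. Copied symbols keep their levels, because the announced intervals are part of every argument.

**Lemma 2.** *Fix $\xi$. The distribution of the frame of a returned node does not depend on the copied symbols, the tags or $\xi$. Given the frame, the new symbols are uniform among the solutions of the node's equations. The number of these solutions does not depend on the values of the copied symbols. New cards receive independent uniform tags.*

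**Proof:** For Step, this follows directly from the rules.

For Deal, note that under random play the entries of the frame are independent and uniform. Given the frame, the symbols are uniform on the solution set of the equations. We count the ways to complete one player's symbols.

Given Blue's symbols, the $p_\ell$ are free, except that (2) fixes $p_{lo}$ at the last stage. Equation (1) then fixes the $p'_\ell$.

Given Red's symbols, (1) fixes $u_\ell$ at every probe, and $u_k$ is free. At the last stage, $w_1$ and any $p_0$ are also free, and (2) fixes $w_2$ because $\mu\ne0$.

In both cases the count is independent of the given values. Each player's symbols are therefore uniform given the frame, and hence independent of it. Conditioning on his information state fixes his symbols and tags, and restricts the frame through his reports and the announcements. The claims follow. □

**Proof of Proposition 2:** Only calls made before Blue's first report matter. We disregard calls that return a payoff, since the payoff is a known function of the visible node and the actions. We treat the first chance move of the actual play as call 0, and show the agent its whole node. Let $\theta$ be the symbol $u_k$ created by that call.

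*Removing the masks.* The calls create at most $L$ cards, whose tags may be drawn in advance. Run the simulator by storing the symbols of each card it creates, with each argument pointing to the reply from which it was taken. By Lemma 2, this process uses $\xi$ only through the advice and the masks of these cards.

By Lemma 1, we may replace the masks by independent uniform vectors. This changes any probability by at most $1/(8q^2)+1/(2q)\le1/q$. After the replacement, the displays and the advice are independent of the symbols, and can be regarded as part of the agent's own randomness. Fix all that randomness. It remains to show that the agent guesses $\theta$ with probability $1/q$.

*The conditional distribution.* Fix a possible *transcript*, consisting of the calls, the returned frames and the revealed values $p_0$. Let $Y$ be the set of assignments to all created symbols that satisfy the equations of every returned node and match the revealed values. This is an affine space over $\mathbb F$.

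The calls are determined by earlier parts of the transcript. By Lemma 2, the joint probability of the transcript and an assignment in $Y$ is a product of factors that do not depend on the assignment. Given the transcript, the symbols are therefore uniform on $Y$.

It suffices to find an assignment $\Delta$ that satisfies all the equations (1) and (2), has $\Delta\theta=1$, and vanishes on every $p_0$. Translation by multiples of $\Delta$ then preserves $Y$, so $\theta$ is uniform given the transcript.

*The tree of calls.* A *redeal* is a call of Deal on a last-stage state of Blue. Its parent is the call that created Blue's last card in that state. This parent is not a redeal, and its node has the same Blue cards and intervals. The parent of any other call is the call from which its argument was taken, or call 0 if the argument is the root.

For each call with redeals among its children, choose one of these with the largest subtree and call it *heavy*. All other redeals are *light*. This is the heavy-light device of Sleator and Tarjan (1983). Let $d(v)$ count the light redeals on the path from call 0 to call $v$, including $v$. We claim that

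$$d(v)\le k-1\quad\text{for every call }v. \tag{5}$$

If a light redeal has a subtree of size $m$, its parent has a subtree of size at least $2m+1$. Thus $d(v)\ge k$ would require at least $2^{k+1}-1$ calls, including call 0. Since $k\ge2$, this exceeds $2^k+1$, which proves (5) when $N\le2^k$.

Order never decreases from parent to child. It increases at a redeal, whose argument was obtained from the parent either directly or through further calls. So $d(v)$ is at most the order of $v$, which proves (5) under the other hypothesis.

*Constructing $\Delta$.* We define $\Delta$ on the new symbols of each call, in the order of the calls. We maintain the following property:

$$\text{in the node of call }v,\ \ \Delta\text{ vanishes on all }u_\ell,p_\ell,p'_\ell\text{ with }\ell<k-d(v). \tag{6}$$

For call 0, put $\Delta\theta=1$ and give the other symbols the value 0.

Suppose first that $v$ is not a redeal. At a probe where only Blue's symbol is copied, put $\Delta p_\ell=0$ and $\Delta p'_\ell=\Delta u_\ell$. At a probe where only Red's symbols are copied, put $\Delta u_\ell=\Delta p'_\ell+\lambda_\ell\Delta p_\ell$. Give all other new symbols of the forms $u_\ell,p_\ell,p'_\ell$ the value 0. Then (1) holds, and (6) is inherited from the parent.

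If this node is at the last stage, $w_1$ and $w_2$ are new. Let $\Delta W$ be the polynomial of least degree that satisfies

$$\Delta W(0)=\Delta u_{hi},\qquad \Delta W(\mu)=\Delta p_{lo},\qquad \Delta W(\mu^*)=0. \tag{7}$$

Here $\mu^*$ is the value of $\mu$ in the heavy child of $v$. The third condition is omitted if there is no heavy child or if $\mu^*=\mu$. The points are distinct, so $\Delta W$ exists and has degree at most 2. Its coefficients define $\Delta w_1$ and $\Delta w_2$, and (2) holds.

Suppose next that $v$ is a redeal with parent $v'$. Let $\mu_v$ be its value of $\mu$, and let $\Delta W$ be the polynomial defined at $v'$. Put $\Delta p_{lo}=\Delta W(\mu_v)$, and $\Delta p_\ell=0$ at the other probes. At every probe, put $\Delta p'_\ell=\Delta u_\ell-\lambda_\ell\Delta p_\ell$. Equations (1) and (2) hold.

Since the $u_\ell$ are copied from $v'$, property (6) follows once we show that $\Delta p_{lo}=0$ whenever $lo<k-d(v)$. There are two cases.

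- If $v$ is heavy, then $d(v)=d(v')$. By (7), $\Delta W(\mu_v)$ is either 0 or the value of $\Delta p_{lo}$ at $v'$. The latter is 0 by (6).
- If $v$ is light, then $d(v)=d(v')+1$, so $hi=lo+1<k-d(v')$. By (6), all the values prescribed in (7) are 0. Hence $\Delta W=0$.

This completes the induction. By (5) and (6), $\Delta$ vanishes on every $p_0$. The agent therefore guesses $\theta$ with probability $1/q$ after the replacement of the masks, and with probability at most $2/q$ before it. □

**Proof of Proposition 3:** Take $h=H-1$, and let $q$ be a power of two with $4H/\delta\le q<8H/\delta$. Then $q^{2(g-1)}\le b$, so every $\Gamma_\xi$ belongs to $\mathcal G(H,b)$. By Proposition 1, its value is at least $1-h/q\ge1-\delta$.

By Proposition 2, there is a table $\xi$ for which the agent reports $u_k$ correctly with probability at most $2/q$. Against a truthful Red in that game, Proposition 1 bounds its winning probability by

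$$\frac2q+\frac2{q-1}\le\frac4{q-1}\le\delta.$$

A signal consists of a tag, a masked card and one of $g$ announcements. It takes $O(\log n+\log b)$ bits. As $q$ and $H$ are at most $b$, this is $O(\log(N+S+b))$. □

**Proof of Corollary 1:** Choose $q$ as above, and use the read-out game with $g=2$ and the stated $h$. Every report has at most $2\log q$ bits. Replace each stage by a block of $2\log q$ stages, in which the players spell out their reports and receive no further signals. Pad with forced moves where needed. Since $2(h+1)\log q\le H$, this gives a game in $\mathcal G(H,2)$ with the same value.

A Step inside a block needs no call to the original simulator, and a Step that ends a block needs one. A Deal inside a block is a Deal at its beginning, followed by the owner's known bits and uniform bits for the opponent. An agent for the new game thus gives one for the original game, with the same winning probability against a truthful Red and no increase in calls, advice or order. The preceding proof now applies. □

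**Lemma 3.** *Let $\pi'$ result from $\pi$ by (4), with step size $\eta$ and payoff vector $e\in[0,1]^{A}$. Suppose that $\pi$ and a distribution $\sigma$ have all entries at least $\gamma/|A|$. Then $\exp(-\eta)\le\pi'(a)/\pi(a)\le\exp(\eta)$ for all $a$, and*

$$\langle e,\sigma-\pi\rangle\le\frac{D(\sigma,\pi)-D(\sigma,\pi')}{\eta}+\eta,$$

*where $D$ is relative entropy with natural logarithms.*

**Proof:** The right side of (4) sums to at most 1 for $c=\exp(-\eta)$, and to at least 1 for $c=1$. So $c$ lies between these values, which gives the bounds on the ratios.

Write $\ln(\pi'(a)/\pi(a))=\ln c+\eta e(a)+\nu(a)$. Here $\nu(a)\ge0$, and $\nu(a)>0$ only if $\pi'(a)=\gamma/|A|\le\sigma(a)$. Therefore

$$D(\sigma,\pi)-D(\sigma,\pi')-D(\pi',\pi)=\langle\sigma-\pi',\ln(\pi'/\pi)\rangle\ge\eta\langle e,\sigma-\pi'\rangle.$$

Also, $\langle e,\pi'-\pi\rangle\le\sum_a(\pi(a)-\pi'(a))_+\le1-\exp(-\eta)\le\eta$. Combining these with $D(\pi',\pi)\ge0$ proves the lemma. □

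**Proof of Proposition 4:** Consider first the process of Section 5.1 on the whole game. Let $B_t$ and $R_t$ be the two players' parts of $\pi_t$.

For a Blue state $s$, let $m_t(s)$ be the sum, over its nodes, of the product of the chance and Red probabilities along the path. Let $Q_t(s,a)$ be Blue's expected payoff under $\pi_t$, given that $s$ is reached and he chooses $a$.

A node accepted by (3) has the conditional distribution given $s$ under $\pi_t$. Each trial succeeds with probability at least $(\gamma/b)^H$, so all $M$ trials fail with probability $f\le\exp(-1/\gamma)\le\gamma$. Given the earlier iterations, $e_t(s)$ therefore has mean $(1-f)Q_t(s)$.

Fix any behavioral strategy $\sigma^*$ for Blue. Obtain $\sigma$ by mixing in the uniform distribution with weight $\gamma$ at every state. This changes the payoff against any opponent by at most $H\gamma$. Let $\sigma[s]$ be the product of $\sigma$'s probabilities for the Blue actions leading to $s$, and let $\mathcal S_i$ be the set of Blue's states at stage $i$. Switching from $B_t$ to $\sigma$ one stage at a time gives

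$$E(\sigma,R_t)-E(B_t,R_t)=\sum_{i=1}^H\sum_{s\in\mathcal S_i}\sigma[s]\,m_t(s)\,\langle Q_t(s),\sigma(s)-\pi_t(s)\rangle. \tag{8}$$

For each $i$ and $t$, the weights $\sigma[s]m_t(s)$ sum to 1 over $\mathcal S_i$. Replacing $Q_t$ by $e_t$ thus changes the expectation of (8) by at most $\gamma$ per stage.

Let $s\in\mathcal S_i$, and put $\kappa_i=\sum_{j<i}\eta_j\le2\eta_i/G$. Only Red's moves before stage $i$ enter $m_t(s)$. Lemma 3 gives $m_{t-1}(s)\ge\exp(-\kappa_i)m_t(s)$, so $m_t(s)-m_{t-1}(s)\le\kappa_i m_t(s)$. Write $D_t=D(\sigma(s),\pi_t(s))$, which lies in $[0,\Lambda]$. Summation by parts gives

$$\sum_{t=1}^T m_t(s)(D_t-D_{t+1})\le\Lambda m_1(s)+\Lambda\kappa_i\sum_{t=2}^T m_t(s).$$

By Lemma 3, the expected contribution of stage $i$ to the average of (8) over $t$ is at most

$$\frac{\Lambda}{\eta_iT}+\frac{\Lambda\kappa_i}{\eta_i}+\eta_i+\gamma\le\gamma+2\gamma+\gamma+\gamma.$$

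Hence

$$\mathbb E\,\frac1T\sum_t\big(E(\sigma^*,R_t)-E(B_t,R_t)\big)\le6H\gamma=\varepsilon/2.$$

The corresponding bound holds for Red. Take $\sigma^*$ to be a minimax strategy. For every fixed Red strategy $R$, we obtain

$$\mathbb E\,\frac1T\sum_tE(B_t,R)\ge\mathbb E\,\frac1T\sum_tE(B_t,R_t)-\frac\varepsilon2\ge\mathrm{val}-\varepsilon.$$

The agent stores its results, so it reveals the random draws of each pair $(t,s)$ at most once. These draws are independent of the chance moves and of Red's randomness in the actual play. The left side is therefore its expected payoff against $R$, which proves the bound on $Geq$.

It remains to count calls. One update makes at most $M+bH$ simulator calls, and needs at most $1+MH+2bH$ distributions from the previous iteration. Let $C_t$ be the largest number of calls needed to compute one $\pi_t(s)$, and put $K=4HM$. Then $C_1=0$ and $C_{t+1}+1\le K(C_t+1)$. A whole play takes at most $HK^{T-1}\le K^T$ calls. Since $K\le(b/\gamma)^{H+2}$ and $T\le2G^H/\gamma$,

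$$T\log K\le3(H+2)G^{H+1}\le9HG^{H+1}.$$

Each level of the recursion adds at most one to the order, so the order is at most $T-1\le G^H/\gamma$. □

**Proof of Corollary 2:** Since $1-2\delta>\varepsilon$, Propositions 3 and 4 give

$$g^{H-1}\le\log N^*\le9HG^{H+1}$$

when $H\ge2$ and $b\ge(8H/\delta)^2$. In this range, $G=O(H\log b)$ and $g\ge\max\{2,\ \log b/(2\log(8H/\delta))\}$. If $b\ge2^H$ and $H$ is large, then also $g\ge\sqrt{\log b}$ and $\log H\le\log\log b$. Parts (a) and (b) follow. Part (c) follows from Corollary 1 and Proposition 4, where now $G=O(H\log H)$. □
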